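\documentclass{article}

\usepackage{hyperref,url}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\vol}{vol}

\title{Smooth Uncoupled Satisficing Dynamics Can Converge to Equilibrium in Almost Every Finite Game from Almost Every Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In game theory and multi-agent reinforcement learning, a satisficing path is a path of joint strategies along which no best-responding player moves. In every finite Markov game such paths lead from any start to an equilibrium, but they are selected by an analyst who knows all payoffs. The impossibility theorem of Hart and Mas-Colell suggests that players who know only their own payoffs cannot achieve convergence by a regular deterministic rule. This paper shows that they can, in continuous time and outside null sets. Fix finitely many players, states and actions, a transition law and discount factors. There is an autonomous differential equation on the stationary mixed strategies in which each player's velocity is a $C^\infty$ function of the current joint strategy, depends measurably on that player's rewards and on no one else's, and vanishes whenever the player is best responding. For almost every choice of rewards in $[0,1]$, almost every solution converges to an exact Nash equilibrium. No randomness, clock or memory is used. Analytic rules are strictly weaker: on the three-parameter family of Jordan's games a smooth rule converges almost everywhere, whereas every real-analytic uncoupled rule fails almost everywhere.
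\end{abstract}

\section{Introduction}

Game theory describes the outcome of strategic interaction by an equilibrium, a joint strategy from which no player gains by deviating alone. Multi-agent reinforcement learning (MARL) asks how such an outcome can arise when the players revise their strategies separately. The basic informational restriction is uncoupledness: a player may observe the strategies of the others, but not their payoffs.

Many revision rules follow the ``win-stay, lose-shift'' principle, under which a best-responding player keeps its strategy. The resulting paths are called satisficing paths \cite{yay}. From every initial joint strategy, some satisficing path leads to an equilibrium. This holds in finite normal-form games \cite{yapy} and in finite discounted Markov games \cite{fu}.

These theorems do not say how the players could find the path. Their proofs choose each step with knowledge of the whole game. Fu, Huang, Wang and Wang \cite{fu} note that this is why their result is compatible with the theorem of Hart and Mas-Colell \cite{hm03}, which they summarize as the generic failure of regular uncoupled update rules. This leaves the following question.

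\begin{question} \label{question}
Can the players generate satisficing paths that converge to an equilibrium by a smooth, deterministic and uncoupled rule whose only state is the current joint strategy?
\end{question}

This paper gives a positive answer in continuous time, for almost every game and almost every initial joint strategy.

\textbf{Contributions.} $1)$ For each format of finite discounted Markov games, including each normal-form format, one smooth uncoupled satisficing dynamics is constructed. For Lebesgue-almost every choice of rewards in $[0,1]$, almost every trajectory converges to an exact equilibrium (Corollary~\ref{corollary:lebesgue}). $2)$ For all formats other than $2\times2$, Lebesgue measure on games can be replaced by any prescribed distribution on games that satisfy a mild nondegeneracy condition (Theorem~\ref{theorem:existence}). $3)$ Two limits are proved (Theorem~\ref{theorem:limits}). Under any $C^2$ satisficing dynamics, only a null set of trajectories approaches a given completely mixed equilibrium at an integrable rate. Under any real-analytic uncoupled dynamics, the equilibrium of almost every game in Jordan's family attracts only a null set.

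Section~\ref{section:formalization} introduces the model and the objects used in the construction. Section~\ref{section:topology} describes their trajectories. Section~\ref{section:existence} proves the existence theorem and states its consequences and limits. Section~\ref{section:discussion} discusses the results. The longer proofs are in the Appendix.

\textbf{Related work.} The closest result is that of Hart and Mas-Colell \cite{hm03}. They show that no $C^1$ uncoupled dynamics makes the unique equilibrium a globally attracting, hyperbolically stable rest point in all games near Jordan's three-player game \cite{jordan}. Their argument derives the win-stay property from uncoupledness and stationarity of equilibria, and concludes that the Jacobian has trace zero. The present paper uses the same kind of differential equation, but does not ask for hyperbolic stability and allows null exceptional sets.

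Known general convergence results give the players more resources. Random search with memory of past play is used in \cite{fy,gl,hm06}. Auxiliary state variables can stabilize a given mixed equilibrium locally \cite{ts}. For nondegenerate games there are also convergent dynamics built with knowledge of the whole game \cite{mpps}, whose computational cost is studied in \cite{bpp}. The topological obstructions in \cite{mpps,sfjp} concern chain recurrence and uniform attraction, which demand more than convergence of almost every trajectory.

Several ideas below come from earlier work. As in \cite{fu}, a player is treated as a group of coordinates, and analyticity of payoffs is used to show that best-response sets are small. The view of uncoupled play as communication about payoffs is that of \cite{hman}. The use of Liouville's formula to exclude attraction is classical for the replicator dynamics \cite{hs}.

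\section{Formalization} \label{section:formalization}

\subsection{Finite Markov game}

A \emph{format} consists of a finite set of at least two players, a finite state set, a finite set of at least two actions for each player, a transition law, and discount factors $\gamma_i\in[0,1)$. The format is fixed. A \emph{game} is a profile $u=(u_i)\in U=\prod_i U_i$, where $u_i\in U_i=[0,1]^{n_i}$ lists the rewards of player $i$ at all states and joint actions. Normal-form games are the case of one state.

Give each player a reference action. A stationary strategy of player $i$ is recorded by the probabilities of the other actions in each state. These strategies form a polytope $S_i\subset\R^{d_i}$. Put $S=\prod_i S_i\subset\R^d$ and let $S^\circ$ be its interior. Coordinate $c$ belongs to player $i(c)$. The only format with $d<3$ is the one-state $2\times2$ format. Distances are taken in the maximum norm.

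A best response is a strategy that is optimal from every initial state, and an equilibrium is a point of $S$ at which all players best respond. Equilibria exist \cite{fink}. Their graph is closed, because discounted values are continuous.

Fix $x\in S$, and consider the decision process that player $i$ faces against $x_{-i}$, with rewards $r$ and transitions $p$. Let $V$ be the value of always playing the reference action. Define $G_i(x,u_i)\in\R^{d_i}$ by its components
$$
r(\omega,a)+\gamma_i\sum_{\omega'}p(\omega'\mid\omega,a)V(\omega')-V(\omega),
$$
indexed by states $\omega$ and non-reference actions $a$. Put $G=(G_i)$, and let $q_i(x,u_i)$ be the sum of the squares of the components of $G_i$. The function $q_i$ is analytic near $S\times U_i$ and \emph{does not depend on $x_i$}. An equilibrium in $S^\circ$ is \emph{nondegenerate} if $D_xG$ is invertible there.

\begin{definition}
A game is a \emph{boundary game} if it has an equilibrium in $\partial S$. It is an \emph{interior game} if all its equilibria lie in $S^\circ$ and are nondegenerate. It is \emph{tame} if it is of one of these two kinds and no $q_i(\cdot,u_i)$ vanishes identically.
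\end{definition}

\begin{proposition} \label{proposition:tame}
At $x\in S^\circ$, player $i$ best responds if and only if $q_i(x,u_i)=0$. An interior game has finitely many equilibria. Lebesgue-almost every game is tame.
\end{proposition}

\begin{proof}
If $G_i=0$, then $V$ solves the Bellman equation of every policy, so all policies are optimal. Conversely, if a completely mixed policy is optimal, every action attains the maximum in the optimality equation. Then $V$ is the optimal value and $G_i=0$. The equilibria of an interior game are therefore isolated points of a compact set.

Adding a constant to the rewards of a non-reference action in one state shifts the corresponding component of $G$ by that constant and changes no other component. By Sard's theorem, for almost every such shift, zero is a regular value of $G$ on $S^\circ$. For almost every shift, no $G_i$ vanishes identically. Fubini's theorem finishes the proof.
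\end{proof}

\subsection{Satisficing dynamics}

\begin{definition}
A \emph{dynamics} is a Borel map $F:S\times U\to\R^d$ such that each $F(\cdot,u)$ is $C^1$ and the equation $\dot x=F(x,u)$ leaves $S$ invariant. It is
\begin{enumerate}
\item \emph{uncoupled} if $F_i(x,u)$ depends on $u$ only through $u_i$;
\item \emph{satisficing} if $F_i(x,u)=0$ whenever player $i$ best responds at $x$;
\item \emph{smooth} if each $F(\cdot,u)$ extends to a $C^\infty$ field on $\R^d$.
\end{enumerate}
\end{definition}

The word uncoupled is used in the same sense for fields defined on part of $S$.

\subsection{Blocks and grids}

From here through Theorem~\ref{theorem:existence}, assume $d\geq3$, and fix a Borel probability measure $\mu$ concentrated on tame games. Let $e(u)$ be the lexicographically least equilibrium in $\partial S$ if there is one, and the least equilibrium otherwise. This selection is Borel.

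Fix a translate of the dyadic partitions of each $\R^{n_i}$. A \emph{block of depth $k$}, or $k$-block, is a product $H=\prod_iH_i$, where $H_i$ is a non-empty intersection of $U_i$ with a half-open dyadic cube of side $2^{-k}$.

Fix also a translate of the dyadic partitions of $\R^d$. Its closed cubes of side $2^{-m}$ have \emph{level} $m$. Their vertices, over all levels, are the \emph{grid points}. Grid boxes are axis-parallel boxes with grid vertices, and grid hyperplanes are coordinate hyperplanes through grid points. A tame game $u$ is \emph{typical} if:
\begin{enumerate}
\item each block containing $u$ is a neighborhood of $u$ in $U$;
\item every $q_i(\cdot,u_i)$ is positive at all grid points of $S^\circ$;
\item no grid hyperplane contains $e(u)$ or, if $u$ is an interior game, any equilibrium of $u$.
\end{enumerate}
For a fixed tame game, each condition excludes a null set of translations, since a non-zero analytic function has a null zero set. By Fubini's theorem the translations can be chosen so that $\mu$-almost every game is typical. This choice is made.

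\subsection{Two key definitions}

A leg moves the players near a completely mixed equilibrium. A network moves them over long distances.

\begin{definition}
A \emph{leg} is an open set $L$ with closure in $S^\circ$, together with a depth $k\geq1$, a block $H$ called its label, a sign vector $\sigma\in\{\pm1\}^d$, and an uncoupled field $P^L(x,u)$. The field is smooth in $x\in\R^d$ and depends on $u$ only through its $(k+1)$-block. It satisfies $\sigma_cP^L_c\geq0$ for all $c$, and $P^L_i(x,u)=0$ unless $x\in L$ and $u_i\in H_i$.
\end{definition}

\begin{definition}
A \emph{network} consists of a finite union $K\subset S^\circ$ of closed grid boxes, finitely many disjoint doors, and an uncoupled field $b(x,u)$. A \emph{door} is a closed $(d-1)$-dimensional grid box with relative interior in $\inte K$ and rim in $\partial K$. The field $b$ is smooth in $x$ near $K$ and depends on $u$ only through its block of some fixed depth. For every $u$ and $c$:
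\begin{enumerate}
\item[(N1)] $b_c\neq0$ on $K$ outside the doors, and on every door perpendicular to axis $c$;
\item[(N2)] $|\partial b_c/\partial x_c|\leq C|b_c|$ on $K$, for some constant $C$.
\end{enumerate}
The \emph{rooms} are the components of $\inte K$ with the doors removed. The \emph{room graph} of $u$ has one edge for each door, directed by the normal component of $b(\cdot,u)$. A point of $\partial K$ is \emph{plain} if it is on no door and $K$ agrees with a half-space near it.
\end{definition}

\section{Topological properties} \label{section:topology}

Two lemmas are stated first. Lemma~\ref{lemma:landing} supplies one family of legs that can attract an open set to any nondegenerate equilibrium. Lemma~\ref{lemma:volume} is used to rule out attraction to other rest points. Theorem~\ref{theorem:topology} combines them. For a scalar function $\rho$, write $\rho(q)b$ for the field with components $\rho(q_{i(c)})b_c$.

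\begin{lemma} \label{lemma:landing}
There are a smooth function $\rho:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, and a family of legs, finitely many of each depth, with the following properties.
\begin{enumerate}
\item If $L$ has label $H$, then $q_i(x,u_i)>0$ for all $i$, $x\in L$ and $u_i\in H_i$.
\item The sum of $\sup_u\|P^L(\cdot,u)\|_{C^k}$ over the legs of depth $k$ is at most $2^{-k}$.
\item Let $p$ be a nondegenerate equilibrium of $u$, let $N\subset S^\circ$ be a neighborhood of $p$, let $\sigma$ be a sign vector, and let $C,k_0>0$. There exist
\begin{itemize}
\item a block $H\ni u$ of depth at least $k_0$,
\item a closed ball $B\subset N$ on which $\sigma\cdot(x-p)<0$,
\item a set $\mathcal L$ of legs in $N$, with signs $\sigma$, depths at least $k_0$ and labels contained in $H$,
\end{itemize}
such that the following holds. Let $b$ be smooth with $|b|\leq C$ on $N$, and let $P$ be the sum of $P^L$ over any subfamily containing $\mathcal L$. In every game $u'\in H$, every trajectory of $\rho(q)b+P$ starting in $B$ stays in $N$ and converges to an equilibrium of $u'$.
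\end{enumerate}
\end{lemma}

Lemma~\ref{lemma:landing} is proved in Appendix~\ref{appendix:landing}. The idea is that, at each of a sequence of stations, every player chooses a velocity that encodes further digits of its rewards. The joint direction of departure identifies a smaller block. A route reserved for that block leads to a station closer to the equilibrium.

\begin{lemma} \label{lemma:volume}
Let $F$ be a $C^1$ field on an open subset of $\R^d$, and let $Z$ be a compact null subset of its domain. The initial points whose trajectories converge to a point of $Z$ and satisfy $\int_0^\infty|\dive F(x(t))|\,dt<\infty$ form a null set.
\end{lemma}

Lemma~\ref{lemma:volume} is proved in Appendix~\ref{appendix:volume} by Liouville's formula.

Fix $\rho$ and the legs from Lemma~\ref{lemma:landing}. A leg of depth $k$ \emph{fits} a network if its closure lies in a room, $|b_c(x,u)|\geq1/k$ on the leg for all $c$ and all $u\in U$, and $b(\cdot,u)$ has the signs of the leg there for $u$ in its label.

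An \emph{equipped network} is a network with a set of fitting legs, called \emph{active}, subject to one condition: every point of $\inte K$ on no grid hyperplane has a neighborhood in which all fitting legs of sufficiently large depth are active. Its field is
\begin{equation} \label{equation:field}
F=\rho(q)b+P,\qquad P=\sum_{L\text{ active}}P^L .
\end{equation}
This field is uncoupled and smooth near $K$, with derivatives bounded uniformly in $u$. It has $F_i=0$ wherever $q_i=0$. The field $P$ vanishes on $\partial K$ and on the doors. Moreover $P_cb_c\geq0$ in every game, because $b_c$ depends only on $u_{i(c)}$. Two consequences are used throughout: all coordinates are monotone in the closure of a room, and a trajectory in $\inte K$ changes room only along edges of the room graph.

A \emph{certificate} is a pair $(H,A)$, where $H$ is a block and $A$ is a closed $(d-1)$-dimensional grid box of plain points, with the following property. For all $u\in H$ and $y\in A$, the vector $F(y,u)$ points strictly into $K$, and the trajectory from $y$ stays in $\inte K$ at positive times and converges to an equilibrium of $u$. The set $A$ is the \emph{entrance} of the certificate.

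\begin{theorem} \label{theorem:topology}
Let $F$ be the field of an equipped network, and let $u$ be typical.
\begin{enumerate}
\item In either time direction, almost no trajectory from $\inte K$ first meets $\partial K$ in a given set of zero $(d-1)$-dimensional measure. For almost every trajectory that meets $\partial K$, the first meeting is transversal and occurs at a plain point where all $q_i$ are positive.
\item In either time direction, almost every trajectory that stays in $\inte K$ and changes room finitely often converges to an equilibrium.
\item If $u$ is an interior game with an equilibrium in $K$, and its room graph has no directed cycle, then there is a certificate $(H,A)$ with $u\in H$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1.} If $Z\subset\partial K$ has zero $(d-1)$-dimensional measure, the image of $Z\times\R$ under the local flow is null. The non-plain points form such a set. So do the zeros of $q_i$ in $\partial K$, because $q_i$ is analytic and every face contains grid points. At all other points of $\partial K$, no component of $F$ vanishes.

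\textbf{Part 2.} Such a trajectory is eventually monotone in every coordinate. It therefore has finite length and converges to a zero $p\in K$ of $F$. Suppose that $p$ is not an equilibrium, so that $q_j(p,u_j)>0$ for some $j$. Then $b_c(p,u)=0$ for the coordinates of player $j$, and $p$ is on a door.

Put $m(x)=\min_c|b_c(x,u)|$. Since $\rho(q_j)$ is bounded below near $p$, one has $m\leq C|F|$ there. An active leg containing $x$ has depth at least $1/m(x)$. Hence
$$
|\dive P(x,u)|\leq d\sum_{k\geq1/m(x)}2^{-k}\leq2d\,m(x).
$$
Since $q_i$ does not depend on $x_i$, condition (N2) gives
$$
|\dive(\rho(q)b)|\leq\sum_c\rho(q_{i(c)})\left|\frac{\partial b_c}{\partial x_c}\right|\leq C|F|.
$$
So $|\dive F|\leq C|F|$ on $K$ near $p$, and finite length makes the divergence integrable along the trajectory. Apply Lemma~\ref{lemma:volume} to $F$ or $-F$, with $Z$ the union of the doors.

\textbf{Part 3.} Number the rooms so that every edge leads to a larger number. There are finitely many equilibria in $K$, and each lies in a room because $u$ is typical. Take the first room containing one. Let $\sigma$ be the sign vector of $b(\cdot,u)$ there, and let $p$ minimize $\sigma\cdot p$ among the equilibria in this room.

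Apply Lemma~\ref{lemma:landing} with a small ball $N$ around $p$, a bound $C$ for $b$, and a large $k_0$. All legs in $\mathcal L$ then fit and are active. Choose $x\in\inte B$ outside the null sets of Parts 1 and 2.

The backward trajectory from $x$ changes room finitely often. If it stayed in $\inte K$, it would converge to an equilibrium $p'$ in a room of no larger number, hence in the same room. Monotonicity would give $\sigma\cdot p'\leq\sigma\cdot x<\sigma\cdot p$, a contradiction. So it meets $\partial K$ transversally at a plain point $y$.

The forward trajectory from $y$ reaches $\inte B$ in finite time through $\inte K$. Since $u$ is typical, $b$ and each $P^L$ are unchanged for games close enough to $u$. By Lemma~\ref{lemma:landing}(2), $F(\cdot,u')\to F(\cdot,u)$ in $C^1$ as $u'\to u$. The passage to $B$ therefore persists for all games in a smaller block containing $u$ and all points of a small grid box in $\partial K$ around $y$. This is a certificate.
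\end{proof}

\begin{remark}
Part 3 says that a completely mixed equilibrium inside a network can be reached by entering the network at a suitable place. The field on $K$ never has to be changed. It remains to carry the trajectories that leave $K$ back to the correct entrance.
\end{remark}

\section{Existence of dynamics} \label{section:existence}

The dynamics is obtained from an increasing sequence of equipped networks. Proposition~\ref{proposition:extension} gives the induction step, and Theorem~\ref{theorem:existence} passes to the limit.

A \emph{stage} consists of an equipped network, a finite list of certificates and a level $m$. Its \emph{pockets} are the non-empty sets $S^\circ\cap\inte Q$, where $Q$ is a cube of level $m$ that meets $\partial S$. For a typical boundary game, $O(u)$ denotes the pocket whose cube contains $e(u)$. A stage is required to satisfy:
\begin{enumerate}
\item[(S1)] $S^\circ\setminus K$ is connected, and so is $O\setminus K$ for every pocket $O$;
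\item[(S2)] if $u$ is in no block of the list, its room graph has no directed cycle;
\item[(S3)] in every game, a forward trajectory that stays in $\inte K$ changes room finitely often.
\end{enumerate}
Let $\mathbb P$ be the product of $\mu$ and normalized Lebesgue measure on $S$. Let $\nu$ be the sum of Lebesgue measure on $S$ and the distribution of $e(u)$ under $\mu$.

\begin{proposition} \label{proposition:extension}
For every stage and every $\delta>0$ there is a stage, marked by primes, such that
$$
K\subset K',\qquad F'=F\text{ on }K,\qquad 2^{-m'}\leq\delta,\qquad\nu(S^\circ\setminus K')\leq\delta .
$$
Moreover, outside a set of pairs $(u,x)\in U\times\inte K$ of $\mathbb P$-measure at most $\delta+\nu(S^\circ\setminus K)$, the forward trajectory of $F'$ from $x$ satisfies one of the following.
\begin{enumerate}
\item[(a)] It stays in $\inte K'$ and converges to an equilibrium.
\item[(b)] The game is a boundary game. The trajectory first meets $\partial K$ at a point $y$, and later first meets $\partial K'$ at a point of $O'(u)$. If $y\in O(u)$, it stays in $O(u)$ between these two times.
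\end{enumerate}
\end{proposition}

Proposition~\ref{proposition:extension} is proved in Appendix~\ref{appendix:extension}. Trajectories leaving $K$ are gathered into thin tubes that form decision trees. At each fork one player answers a question about its own rewards by moving left or right. Each leaf leads to an entrance or to a pocket chosen for the block determined by the answers.

\begin{theorem} \label{theorem:existence}
Fix a format with $d\geq3$ and a Borel probability measure $\mu$ on $U$ concentrated on tame games. There is a smooth uncoupled satisficing dynamics such that, for $\mu$-almost every game, the trajectory from Lebesgue-almost every point of $S$ converges to an equilibrium.
\end{theorem}

\begin{proof}
Start with the empty network and the empty list. This is a stage, since $S^\circ$ and the pockets are convex. Apply Proposition~\ref{proposition:extension} with $\delta=2^{-n}$ to obtain stage $n$, for $n=1,2,\ldots$. The fields agree on their common domains and define an uncoupled field $F$ on the open set $M=\bigcup_n\inte K_n$. This set has full measure in $S$.

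\textbf{Convergence in $M$.} The measures of the exceptional sets are summable. By the Borel--Cantelli lemma, almost every pair $(u,x)$ satisfies (a) or (b) at all sufficiently late steps. If (a) holds once, the trajectory converges to an equilibrium.

Otherwise let $y_n$ be its first point on $\partial K_n$. For all large $n$, one application of (b) gives $y_n\in O_n(u)$, and the next shows that the arc from $y_n$ to $y_{n+1}$ lies in $O_n(u)$. This arc is within $2^{-n}$ of $e(u)$. These arcs exhaust the tail of the maximal trajectory in $M$, because every compact subset of $M$ lies in some $\inte K_n$. So the trajectory converges to $e(u)$.

\textbf{Extension to $S$.} Take smooth functions $\psi_j\geq0$ with compact supports in $M$ whose positivity sets cover $M$. On each support, the derivatives of $F$ are bounded uniformly in $u$. Choose $\lambda_j>0$ such that $\lambda_j\psi_j$ and all the fields $\lambda_j\psi_jF(\cdot,u)$ have $C^j$ norm at most $2^{-j}$. Then
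$$
\widehat F=\sum_j\lambda_j\psi_jF
$$
is smooth on $\R^d$ and vanishes outside $M$. It is Borel and uncoupled, and leaves $S$ invariant. It is satisficing by Proposition~\ref{proposition:tame}, since $M\subset S^\circ$ and $F_i=0$ where $q_i=0$. On $M$ it is a positive multiple of $F$, so its trajectories are the maximal trajectories of $F$ with a new time parameter. Fubini's theorem gives the statement.
\end{proof}

Theorem~\ref{theorem:existence} answers Question~\ref{question} in continuous time and outside null sets. Its main special cases are as follows.

\begin{corollary} \label{corollary:lebesgue}
For every format there is a smooth uncoupled satisficing dynamics such that, for Lebesgue-almost every game in $U$, almost every trajectory converges to an equilibrium.
\end{corollary}

\begin{corollary} \label{corollary:countable}
If $d\geq3$, the dynamics in Corollary~\ref{corollary:lebesgue} can be chosen so that almost every trajectory also converges to an equilibrium in each game of a prescribed countable set of tame games.
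\end{corollary}

Both corollaries are proved in Appendix~\ref{appendix:corollaries}.

The last result uses \emph{Jordan's family} of normal-form games \cite{jordan,hm03}. There are three players with two actions each, and indices are taken modulo $3$. For $a\in(0,1)^3$, the expected reward of player $i$ is
$$
a_{i+1}x_i(1-x_{i+1})+(1-a_{i+1})(1-x_i)x_{i+1}.
$$
Thus $G_i=a_{i+1}-x_{i+1}$. At an equilibrium, $x_2>a_2$ would force $x_1=0$, then $x_3=1$, then $x_2=0$. The other strict inequalities fail in the same way. So $x=a$ is the only equilibrium, and the game is tame. By Theorem~\ref{theorem:existence}, some smooth uncoupled dynamics converges to it from almost every start, for almost every $a$.

\begin{theorem} \label{theorem:limits}
\begin{enumerate}
\item Let $F$ be a satisficing dynamics with $F(\cdot,u)$ of class $C^2$, and let $p\in S^\circ$ be an equilibrium of $u$. The initial points with $x(t)\to p$ and $\int_0^\infty|x(t)-p|\,dt<\infty$ form a null set.
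\item Let $F$ be an uncoupled dynamics that is real analytic in $x\in S^\circ$ for every game in Jordan's family. For almost every $a\in(0,1)^3$, the initial points whose trajectories converge to the equilibrium form a null set.
\end{enumerate}
\end{theorem}

Theorem~\ref{theorem:limits} is proved in Appendix~\ref{appendix:limits}. Its second part assumes neither hyperbolicity nor the satisficing property. It shows that ``smooth'' cannot be replaced by ``real analytic'' in Theorem~\ref{theorem:existence}.

\section{Discussion} \label{section:discussion}

The existence theorems of \cite{yapy,fu} show that the win-stay constraint does not block the way to equilibrium. Theorem~\ref{theorem:existence} shows that, outside null sets, the way remains open when smoothness, determinism, uncoupledness and absence of memory are all imposed as well. The position of the joint strategy can carry all the information that the players need to exchange.

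This is an existence result and does not give a practical algorithm. The players observe mixed strategies exactly and use a common design, which depends on the format and on $\mu$. Their moves need not improve their payoffs. The dependence on rewards is only measurable, and there are rest points that are not equilibria. No stability or rate is asserted. Slow convergence is unavoidable: by Theorem~\ref{theorem:limits}, a completely mixed equilibrium cannot attract a set of positive measure at rate $O(t^{-1-\epsilon})$ for any $\epsilon>0$.

\textbf{Open problems.} The proof uses continuous time when it attaches new tubes at the exact points where trajectories leave a network. Does Corollary~\ref{corollary:lebesgue} hold for smooth discrete-time updates $x_i^{t+1}=f_i(x^t,u_i)$?

The legs use digits of the reward tables. Can the dynamics be made smooth in the rewards too?

Jordan's family is null among all three-player games. Does the analytic impossibility also hold on a set of games of positive Lebesgue measure, in some format?

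\textbf{Conclusion.} For each format of finite discounted Markov games, there is a smooth, deterministic, memoryless and uncoupled win-stay dynamics in continuous time that converges to an exact equilibrium in almost every game from almost every start. On Jordan's family, such convergence is possible for smooth rules and impossible for analytic ones.

\newpage
\appendix
\section*{Appendix}

\section{Some proofs in Section~\ref{section:topology}}

\subsection{Proof of Lemma~\ref{lemma:landing}} \label{appendix:landing}

\begin{proof}
\textbf{Step 1. Seeds.} A \emph{seed} is a triple $(H^0,\xi,v)$. Here $H^0$ is a block, and $\xi$ is a smooth map on its closure such that $\xi(u)\in S^\circ$ is a nondegenerate equilibrium of $u$. The vector $v$ is rational, has no zero coordinate, and satisfies $|v|\leq1$ and
$$
D_xG_i(\xi(u),u_i)\,v\neq0\qquad\text{for all $i$ and all }u\in\overline{H^0}.
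$$
Let $\sigma$ be the sign vector of $v$, and let $R_\sigma$ be the open orthant with these signs.

There are countably many seeds. Indeed, $\xi$ is determined by its value at one game, and nondegenerate equilibria are isolated. By the implicit function theorem and a generic choice of $v$, every nondegenerate equilibrium and every sign vector occur in some seed. Taylor's formula gives $\alpha>0$, depending on the seed, such that $q_i(\xi(u)-tv,u_i)\geq\alpha t^2$ for all $i$, all $u\in H^0$ and all small $t$.

Give the seeds distinct starting depths. Each is taken larger than the depth of $H^0$ and large enough for the estimates below, in which the implied constants depend only on the seed. Only finitely many objects will then be created at each depth. The seed is omitted from the notation.

\textbf{Step 2. Segments.} For each $k$ from the starting depth on, and each $k$-block $H\subset H^0$, a \emph{station} $p_H$ is chosen with
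$$
p_H=\xi(u)-v/k+O(2^{-k})\qquad(u\in H).
$$
For each $(k+1)$-block $H'\subset H$, a vector $w(H')=(w_i(H'_i))_i\in R_\sigma$ of norm at most $2^{-k}$ is chosen. Given $H$, its $i$-th part depends only on $H'_i$. The \emph{ray} from $p_H$ to $p_H+w(H')$ and the \emph{link} from there to $p_{H'}$ receive depth $k$ and label $H'$.

These choices are made by induction on $k$, for all seeds together, so that segments meet only at their prescribed common endpoints. For generic $w_i$, the rays at one station are pairwise non-parallel. If they are short, they avoid all other objects already chosen. The new stations are then chosen one at a time. The positions for which a station or its link would create an unwanted intersection lie in finitely many planes. They can be avoided because $d\geq3$.

A link has displacement $v/(k(k+1))+O(2^{-k})$, which lies in $R_\sigma$. The closed $2^{-k}$-neighborhood of the ray and the link lies in $S^\circ$. On it, for all $u\in H$ and all $i$,
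\begin{equation} \label{equation:band}
|x-\xi(u)|\leq\frac2k,\qquad\frac{\alpha}{2(k+1)^2}\leq q_i(x,u_i)\leq\frac{\Lambda}{k}.
\end{equation}
Here $\Lambda$ is twice a common Lipschitz constant of the $q_i$, so it does not depend on the seed.

\textbf{Step 3. Legs.} Inside these neighborhoods, put the following legs of depth $k$ and sign vector $\sigma$.

The \emph{hub} of $H$ is a small open cube centered at $p_H$, with label $H$. Its closure contains less than half of each incident segment. Its direction field for player $i$ is $w_i(H'_i)$, where $H'_i\ni u_i$. Its \emph{core} is its closure.

Each $H'$ has two \emph{cones}, with label $H'$. Their cores are the part of the ray outside the hub, and the link. For a core from $y$ to $y'$, the cone is the open set
$$
\{y'+t(z-y'):0<t\leq1,\ |z-y|<r\},
$$
and its direction field is $y'-x$. For small $r$, these directions lie in a closed convex cone contained in $R_\sigma\cup\{0\}$.

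For each leg take a smooth function $\chi_L\geq0$ that is positive exactly on $L$. If $u_i$ is in the $i$-th factor of the label, let $P_i^L$ be $\kappa_L\chi_L$ times the $i$-th part of the direction field. Otherwise let it be zero. The constants $\kappa_L>0$ are chosen in Step 4. Property 1 follows from \eqref{equation:band}.

Call two objects \emph{related} if the $i$-th factors of their labels intersect for some $i$. By \eqref{equation:band}, each of the neighborhoods above meets only finitely many related ones: a common table $u_i$ has a positive lower bound for $q_i$ on the given neighborhood, and the upper bound $\Lambda/l$ on those of depth $l$. Therefore each of the following choices involves finitely many conditions.

First make each closed hub miss all other related closed hubs and all related segments not incident to its station. Then make the cones thin enough that related legs with disjoint cores have disjoint closures, and that the closure of a cone misses every related segment that its core misses.

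Fix a seed and $u\in H^0$. The legs of this seed whose labels contain $u$ form a sequence, called the \emph{branch} of $u$: hub, cone, cone, hub, and so on. Only consecutive members meet. Any leg with $P^L(\cdot,u)\neq0$ is related to all of them. Hence no leg outside the branch contributes to $P(\cdot,u)$ on the cones of the branch or near its rays.

\textbf{Step 4. Speeds.} Each leg $L$ of a branch has an endpoint $y$, namely the apex of the cone or the point where the ray leaves the hub. This point lies in the next leg, and $L$ lies in a half-space $\sigma_c(x_c-y_c)<0$ for some $c$. Near $y$, both fields take values in a fixed closed convex cone in $R_\sigma\cup\{0\}$, and the second does not vanish. This gives the following handover property, with a constant $C_L$ independent of the speeds:
\begin{quote}
For small $\eta$, a trajectory that comes within $\eta$ of $y$ crosses the boundary of that half-space within $C_L\eta$ of $y$. By monotonicity it does not return to $L$ while it follows the branch.
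\end{quote}

For each link, with label $H$, choose a small closed ball $B_H$ around its midpoint, inside its cone and away from the neighboring legs. Let $H'\subset H$ have depths $k+1$ and $k$, and let $u\in H'$. The passage from $B_H$ to $B_{H'}$ involves four legs: the cone containing $B_H$, the hub of $H$, and the two cones of $H'$.

Consider each field alone. A cone carries every compact subset along straight lines into any neighborhood of its apex in finite time. The hub carries points near $p_H$, parallel to the ray, to points near its endpoint. The last cone carries a neighborhood of the start of the link through $\inte B_{H'}$.

Choose tolerances at the three junctions backwards, allowing for the constants $C_L$. Then choose the speeds of the hub and of the two cones successively, each sufficiently small relative to the preceding one. By continuous dependence, a slower leg does not prevent its predecessor from bringing the trajectory within the required tolerance. The handover property then applies. So every trajectory from $B_H$ reaches $\inte B_{H'}$ in bounded time, within the four legs and where only legs of the branch contribute.

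There are finitely many passages at each depth. The speeds can thus be chosen by induction on depth, and small enough for Property 2.

\textbf{Step 5. The function $\rho$.} By compactness and continuous dependence, there is $\eta_k>0$ such that all passages from $k$-blocks survive the addition of any smooth field bounded by $\eta_k$ on their four legs. Choose $\rho$ smooth and non-decreasing, vanishing exactly at zero, with
$$
\rho\bigl(\Lambda/(k-1)\bigr)\leq\eta_k/k
$$
for all depths $k$ at which passages occur.

For Property 3, take a seed with $u\in H^0$, $\xi(u)=p$ and signs $\sigma$. Take $H\ni u$ of large depth and put $B=B_H$. Let $\mathcal L$ consist of the legs of this seed with labels contained in $H$. By Step 2, these legs lie in $N$, and $\sigma\cdot(x-p)<0$ on $B$. For $k\geq C$, \eqref{equation:band} gives $|\rho(q)b|\leq\eta_k$ on every passage from a $k$-block along the branch of $u'\in H$. Every trajectory from $B$ therefore completes all later passages. By \eqref{equation:band}, it converges to $\xi(u')$.
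\end{proof}

\subsection{Proof of Lemma~\ref{lemma:volume}} \label{appendix:volume}

\begin{proof}
Let $E_j$ be the set of the initial points in question for which the integral is at most $j$. Let $Z_\eta$ be the $\eta$-neighborhood of $Z$. Let $E_{j,T}\subset E_j$ consist of the points whose trajectories stay in $Z_\eta$ from time $T$ on. The time-$T$ map is injective, and by Liouville's formula its Jacobian is at least $e^{-j}$ on $E_j$. Hence $\vol(E_{j,T})\leq e^j\vol(Z_\eta)$. Letting $T\to\infty$ and then $\eta\to0$ gives $\vol(E_j)=0$ for every $j$.
\end{proof}

\section{Some proofs in Section~\ref{section:existence}}

\subsection{Proof of Proposition~\ref{proposition:extension}} \label{appendix:extension}

One topological fact is needed. Let $E\subset\R^d$ be open, connected and semialgebraic, and let $T$ be a finite union of segments. Since $d\geq3$, the set $E\setminus T$ is connected. Moreover,
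\begin{equation} \label{equation:connected}
\{x\in E:\operatorname{dist}(x,T)>h\}\text{ is connected for all small }h>0.
\end{equation}
Indeed, Hardt's theorem \cite{hardt} implies that a continuous semialgebraic real function is a trivial fibration over some interval $(0,h_0)$. Apply this to the distance from $T$ on $E\setminus T$. For $h<h'<h_0$, both $E\setminus T$ and the set in \eqref{equation:connected} deformation retract onto the part of $E$ where the distance is at least $h'$.

\begin{proof}
Only typical games are considered. First discard the interior games with $e(u)\notin K$, which have measure at most $\nu(S^\circ\setminus K)$. Six further sets of pairs $(u,x)$ will be discarded. Each has measure at most $\delta/6$ and is called a \emph{loss}.

\textbf{Step 1. Certificates.} By (S2) and Theorem~\ref{theorem:topology}(3), every remaining interior game lies in the block of some certificate. There are countably many blocks. Add finitely many certificates to the list so that it covers these games up to a loss.

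By (S3) and Theorem~\ref{theorem:topology}, almost every pair either already satisfies (a) within $K$, or leaves $K$ transversally at a plain point $y=y(u,x)$ where all $q_i$ are positive. Only the second case needs attention. The distribution of $y$ is absolutely continuous on $\partial K$. An entrance remains an entrance when it is shrunk. Shrink the listed ones so that, up to a loss, $y$ lies in none of them.

\textbf{Step 2. Funnels.} Take a level $l\geq m$ such that $K$ is a union of cubes of level $l$, and all such cubes meeting $K$ lie in $S^\circ$. A \emph{chamber} is the interior of a cube of level $l$ that is not contained in $K$ and has a face in $K$. Each pocket contains or misses each chamber.

A \emph{funnel} is a small closed grid cube with one face, its \emph{base}, in the relative interior of a face of a chamber, and with its remaining points in that chamber. The base must consist of plain points and avoid the listed entrances. Let $t\in[0,4\ell]$ be the height above the base. The other coordinates are called lateral. Choose in each funnel an interior grid point $z$ at height $3\ell$, its \emph{root}.

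Cover most of the distribution of $y$ by the bases of finitely many disjoint, very small funnels. Put each root close to the upper end of every lateral range. Then, up to a loss, $y$ is in the relative interior of a base, all $q_i(\cdot,u_i)$ are positive on that funnel, and $y_c<z_c$ for every lateral $c$.

A chamber stays connected when its funnels are removed, and the funnels touch its boundary only in $K$. So the sets in (S1) stay connected after removal of the funnels.

\textbf{Step 3. Pockets.} Choose $m'\geq m$ so large that $2^{-m'}\leq\delta$, the closures of the new pockets miss $K$ and the funnels, and their union has $\nu$-measure at most $\delta/2$ in $S^\circ$. Note that $O'(u)\subset O(u)$.

The map $u\mapsto O'(u)$ is measurable and takes finitely many values, and blocks generate the Borel sets. So for large $k$, new pockets $O'_H$ can be assigned to the $k$-blocks so that, up to a loss, $O'(u)=O'_H$ for boundary games $u\in H$. Take $k$ at least as large as the depths of all listed blocks.

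\textbf{Step 4. Trees.} Fix a finite binary decision tree that determines the $k$-block $H\ni u$, with each question concerning one factor $H_i$. A \emph{bar} is an axis-parallel segment with grid endpoints. For each funnel, embed a copy of the decision tree using bars, with consecutive bars perpendicular, as follows.

The first bar runs from the root away from the base and out of the funnel. A question about player $i$ is represented by a \emph{crossbar} parallel to one of that player's coordinates. The incoming path of bars ends at an interior point of the crossbar, and the paths for the two answers start at its ends. All crossbars and the paths leading to them lie in the chamber of the funnel.

After the last answer, which determines a block $H$, a path of at least two bars follows.
\begin{itemize}
\item If $H$ is contained in a listed block, the path ends perpendicularly at a relative interior point of the corresponding entrance. This end is an \emph{outlet}.
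\item Otherwise the path stops at a point of $O'_H$, a \emph{dead end}. If an old pocket contains both the chamber and $O'_H$, the path is drawn in that pocket.
\end{itemize}
The paths can be drawn one at a time so that they avoid each other, $K$ and the funnels, except for the prescribed contacts. This uses Step 2, the fact that finitely many segments do not disconnect a connected open set, and the fact that grid points of a connected open set can be joined by simple paths of bars.

\textbf{Step 5. The set $K'$.} Replace the trees by their closed $h$-neighborhoods, called tubes, for a small dyadic $h$. Take $h$ so small that no additional contacts occur, the containments in chambers and pockets persist, and the outlet cross-sections lie in their entrances without covering them.

If a bar is parallel to a coordinate of player $i$, then $q_i$ is constant on it, and is positive because the bar contains a grid point. So for small $h$, up to a loss, $q_i(\cdot,u_i)$ is positive on the tube of every such bar. By \eqref{equation:connected}, removing the tubes keeps the exterior of $K$ and the funnels connected, and keeps each new pocket connected.

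Let $K'$ be the union of $K$, the funnels, the tubes, and finitely many further closed grid boxes in $S^\circ$. These boxes are disjoint from each other, from the preceding sets, and from the closures of the new pockets. Since $\nu$ vanishes on grid hyperplanes, they can be chosen so that $\nu(S^\circ\setminus K')\leq\delta$. Their removal does not disconnect the exterior. Hence (S1) holds for $K'$.

The new doors are the bases, the outlet cross-sections, the section $t=\ell$ of each funnel, and one cross-section of each tube between any two consecutive vertices of its tree. The last are placed away from the vertices and funnels. The new rooms belonging to one funnel form an undirected tree.

\textbf{Step 6. The field.} Orient the bars as follows. A first bar, and a last bar at an outlet, follow the normal component of $b(\cdot,u)$ at the corresponding base or outlet. A crossbar points to the true answer. Every other bar points away from the root. In all cases, the orientation of a bar parallel to axis $c$ depends only on $u_{i(c)}$.

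A new room adjacent to $K$ receives the signs of $b(\cdot,u)$ on the base or outlet. In any other new room, coordinate $c$ receives the orientation of the bar parallel to axis $c$ that meets the room, or $+$ if there is none. The normal signs agree across each new door.

A partition of unity gives a smooth uncoupled field $\beta$ near $K'$ with these signs, equal to $b$ near $K$. Near each new door not in $K$, take its normal component to be $\pm1$ and its other components to be $\pm\exp(-1/s^2)$, where $s$ is the distance to the plane of the door and the sign is that of the room. No component vanishes elsewhere on the new part.

Next define a field $W$ as a sum of two kinds of smooth terms, each with the signs just assigned.
\begin{itemize}
\item In a funnel, the normal component is a function of $t$ that is non-zero exactly for $0<t<3\ell$. The lateral component $c$ is non-zero exactly where $2\ell<t<4\ell$ and $x_c<z_c$.
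\item Each bar contributes a field parallel to it that is non-zero exactly on an open box, its \emph{lane}, of lateral half-width $h/2$. The lane of a crossbar runs between its ends. Any other lane starts $h/2$ before the end of the bar nearer to the root and stops at the other end. At a dead end, it is prolonged through the end face of the tube.
\end{itemize}
Thus $W$ is uncoupled and vanishes on $K$. For small $\epsilon>0$, let $\theta_\epsilon$ be smooth with values in $[\epsilon,1]$, equal to $1$ near $K$ and to $\epsilon$ at distance at least $\epsilon$ from $K$. Put
$$
b'=\theta_\epsilon\beta+W.
$$
Then $b'=b$ on $K$, and (N1) holds because the signs agree. On the new part, a component $b'_c$ vanishes only on doors parallel to axis $c$. Near these it is $\pm\epsilon\exp(-1/s^2)$ and does not depend on $x_c$. This gives (N2).

Keep the old active legs. Also activate all fitting legs of depth at least $1/\epsilon$ whose closures miss $K$. This equips the network, with $F'=F$ on $K$. On the new part, $|P'|\leq2\cdot2^{-1/\epsilon}\leq2\epsilon$. Finally, replace each listed entrance by a smaller one that misses the tubes. This gives the new list of certificates.

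\textbf{Step 7. Conditions (S2) and (S3).} Consider a directed path in the room graph that enters the new part from $K$. If it enters through an outlet, it cannot pass the second-last bar, which points away from the root. If it enters through a base, it can pass each crossbar only towards the true answer. So it can return to $K$ only through an outlet of the true block.

If $u$ is in no listed block, there is no such outlet and no new directed cycle. This proves (S2). In any game, a trajectory that passes through an outlet of the true block stays in $\inte K$ afterwards, by the definition of a certificate. Thus every trajectory that stays in $\inte K'$ eventually remains in the old network or in one component of the new part. This proves (S3).

\textbf{Step 8. The trajectories.} Fix a pair $(u,x)$ that leaves $K$ and has not been discarded. Let $H\ni u$ be its $k$-block. The first bar points away from the root, because the trajectory leaves $K$ at the base. If $H$ has an outlet, its last bar points into $K$, by the definition of a certificate. So the whole route for $H$ is oriented forwards.

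Consider first the field $\rho(q)W$, starting just above $y$. In the funnel all factors $\rho(q_i)$ are bounded below. Every coordinate moves towards its value at the root until the trajectory enters the first lane. Any remaining lateral motion is towards the first bar.

In each lane, the coordinate along the bar advances, since its owner's factor is bounded below on the tube. When this coordinate is within $h/2$ of the end, the trajectory is in the next lane. It stays within that lane's lateral range, because the preceding coordinate can only move towards its limiting value. The next coordinate then takes the trajectory out of the preceding lane. This argument does not depend on the relative speeds of the players.

The trajectory therefore follows the route for $H$ through $\inte K'$. It either crosses the end face at the dead end transversally, or tends to a relative interior point of the outlet cross-section.

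Now consider $F'$. At distance at least $\eta$ from $K$, it converges uniformly to $\rho(q)W$ as $\epsilon\to0$. Within a small distance $\eta$ of the base or outlet, $W$ is normal to $\partial K$. There the lateral components of $F'$ are $O(\theta_\epsilon)$, while its normal component points forwards and has size at least a constant times $\theta_\epsilon$. So crossing either layer changes the lateral coordinates by $O(\eta)$, uniformly in $\epsilon$.

Choose $\eta$ small and use continuous dependence between the two layers. For all sufficiently small $\epsilon$, the trajectory of $F'$ follows the same route to the outlet or to the end face. Hence a single $\epsilon$ works for all remaining pairs, up to the sixth loss.

If the route ends at an outlet, (a) holds. Otherwise $u$ is a boundary game by Step 1, and the trajectory first meets $\partial K'$ in $O'_H=O'(u)$. If $y\in O(u)$, then $O(u)$ meets the chamber of the funnel and so contains it. It also contains $O'_H$. By Steps 4 and 5, the whole passage lies in $O(u)$. This proves (b).
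\end{proof}

\subsection{Proofs of Corollaries~\ref{corollary:lebesgue} and~\ref{corollary:countable}} \label{appendix:corollaries}

\begin{proof}
For $d\geq3$, apply Theorem~\ref{theorem:existence} to Lebesgue measure on $U$, using Proposition~\ref{proposition:tame}. For Corollary~\ref{corollary:countable}, use a mixture of this measure and positive point masses at the prescribed games.

For $d=2$, use a smooth form of Smith's dynamics \cite{smith}:
$$
\dot x_i=(1-x_i)\varphi(G_i)-x_i\varphi(-G_i),
$$
where $\varphi(t)=e^{-1/t}$ for $t>0$ and $\varphi(t)=0$ otherwise. It is uncoupled, leaves the square invariant, and has $\dot x_i=0$ exactly when player $i$ best responds.

Almost every $2\times2$ game has finitely many equilibria, and its divergence $-\sum_i\varphi(|G_i|)$ is negative almost everywhere. By the Poincar\'e--Bendixson theorem, a limit set that is not a single rest point contains a Jordan curve made of trajectories. The enclosed region would be invariant and would strictly lose area, which is impossible. So every trajectory converges to an equilibrium.
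\end{proof}

\subsection{Proof of Theorem~\ref{theorem:limits}} \label{appendix:limits}

\begin{proof}
\textbf{Part 1.} Every strategy of player $i$ is a best response to $p_{-i}$. So $F_i(x_i,p_{-i},u)=0$ for all $x_i$, and $\dive F(p,u)=0$. This is the trace argument of \cite{hm03}. Since $F$ is $C^2$, one has $|\dive F|\leq C|x-p|$. Apply Lemma~\ref{lemma:volume} with $Z=\{p\}$.

\textbf{Part 2.} The component $F_i$ depends on $a$ only through $a_{i+1}$. If it vanishes identically in $x$, then $x_i$ is constant and the conclusion is immediate. Otherwise, for fixed $a_{i+1}$, write
$$
F_i=(x_{i+1}-a_{i+1})^{k_i}h_i(x),
$$
where $h_i$ is analytic and is not identically zero on the square $x_{i+1}=a_{i+1}$. Its zeros form a null subset of that square. The partial derivatives of $F_i$ are Borel in $(x,a_{i+1})$, so Fubini's theorem applies. It gives $c_i:=h_i(a)\neq0$ for all $i$, for almost every $a$ under consideration.

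If some $k_i=0$, then $a$ is not a rest point and attracts no trajectory. Otherwise, with $z=x-a$,
$$
\dot z_i=z_{i+1}^{k_i}\,h_i(a+z),\qquad k_i\geq1.
$$
Near $z=0$ this gives $|\dive F|\leq C|F|$. By Lemma~\ref{lemma:volume}, it suffices to show that every trajectory converging to $0$ has finite length.

\textbf{Case 1. Some $k_i$ is even.} Then $z_i$ is eventually monotone. It tends to zero, so it eventually has a constant weak sign. Hence $z_{i-1}$ is eventually monotone, and in the same way so is $z_{i-2}$. The length is finite.

\textbf{Case 2. All $k_i$ are odd.} The system $\dot y_i=c_iy_{i+1}^{k_i}$ has no non-zero solution bounded on all of $\R$. To see this, put
$$
V=y_2^{k_1}y_3-\frac{c_3}{c_1(k_3+1)}\,y_1^{k_3+1},
\qquad\text{so that}\qquad
\dot V=k_1c_2\,y_2^{k_1-1}y_3^{k_2+1}.
$$
Thus $V$ is monotone along solutions. Suppose $V$ is constant along a solution. Then $y_2y_3\equiv0$. If $y_3\neq0$ on an interval, then $y_2=0$ there, contradicting $\dot y_2=c_2y_3^{k_2}$. So $y_3\equiv0$, and the equations give $y_1\equiv y_2\equiv0$. Both limit sets of a bounded entire solution are therefore $\{0\}$. Then $V\equiv0$ along it, and it is the zero solution.

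Choose $w_i>0$ and $\lambda\geq0$ with $k_iw_{i+1}=w_i+\lambda$. If all $k_i=1$, take $w_i=1$ and $\lambda=0$. Otherwise take $\lambda=1$; the composition of the three maps $w\mapsto(w+1)/k_i$ is a contraction with a positive fixed point. Put $\|z\|=\max_i|z_i|^{1/w_i}$. For a non-constant trajectory tending to zero, let $R(t)=\sup_{s\geq t}\|z(s)\|$.

There is $T>0$ such that
\begin{equation} \label{equation:halving}
R\bigl(t+TR(t)^{-\lambda}\bigr)\leq R(t)/2\qquad\text{for all large }t.
\end{equation}
If not, there are $t_n\to\infty$ and $s_n\geq t_n+nR_n^{-\lambda}$, where $R_n=R(t_n)$, with $\|z(s_n)\|>R_n/2$. The functions
$$
y_i^{(n)}(s)=R_n^{-w_i}z_i(s_n+sR_n^{-\lambda})
$$
are bounded by $1$ on $[-n,\infty)$ and satisfy $\dot y_i=(c_i+o(1))y_{i+1}^{k_i}$ uniformly there. By the Arzel\`a--Ascoli theorem, a subsequence converges to a non-zero bounded entire solution of the limiting system. This is a contradiction.

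Starting from a large $t_0$, put $t_{j+1}=t_j+TR(t_j)^{-\lambda}$. These times tend to infinity. The variation of $z_i$ on $[t_j,t_{j+1}]$ is at most
$$
CT\,R(t_j)^{k_iw_{i+1}-\lambda}=CT\,R(t_j)^{w_i}.
$$
By \eqref{equation:halving}, these bounds are summable. So the trajectory has finite length.
\end{proof}

\end{document}
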